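# Acceleration and lower complexity bounds for nonmonotone residual methods for monotone systems with sectorial Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract** We study derivative-free methods of the form $x_{k+1}=x_k-t_kF(x_k)$ for solving $F(x)=0$. We assume that $F$ is continuously differentiable, $L$-Lipschitz and $\mu$-strongly monotone, and that the numerical ranges of its Jacobians lie in a sector of half-angle $\phi<\pi/2$. Let $\kappa=L/\mu$. We construct predetermined stepsizes that halve $\|F\|$ from any starting point with $\mathcal O(\kappa^{1-c\cos\phi})$ evaluations, where $c>0$ is a very small absolute constant. Thus stepsizes alone can accelerate the solution of nonlinear systems that have no potential. We also show that this acceleration requires nonmonotonicity. Suppose that $\phi>0$ and that the increases of $\|F\|^2$ add up to at most $B\ge1$ times its initial value. Then, in sufficiently high dimension, halving $\|F\|$ takes $\Omega(\kappa/\min\{B,\kappa\}^{\cos\phi})$ iterations in the worst case, however the stepsizes are chosen. The implied constants depend only on $\phi$.

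**Keywords** Nonlinear systems of equations · Residual methods · Nonmonotone line search · Long steps · Lower complexity bounds

## 1 Introduction

### 1.1 Motivation and Contributions

A *residual method* for the system $F(x)=0$, with $F:\mathbb R^n\to\mathbb R^n$, generates iterates
$$x_{k+1}=x_k-t_kF(x_k),\qquad t_k\in\mathbb R. \tag{1}$$
Such methods need no derivatives and store only a few vectors. The best known are DF-SANE [11] and N-DF-SANE [6]. Both allow the merit function $f(x)=\frac12\|F(x)\|^2$ to increase, so that long steps can be accepted.

Grapiglia and Chorobura [7] analyzed the class of residual methods in which $t_k=\pm\alpha_k\sigma_k$, where $|\sigma_k|\in[\sigma_{min},\sigma_{max}]$ and backtracking finds $\alpha_k\in(0,1]$ such that
$$f(x_{k+1})\le f(x_k)+\nu_k+\theta_k-\rho\alpha_k^2f(x_k). \tag{2}$$
Here $\rho>0$, and $\{\nu_k\}$ and $\{\theta_k\}$ are nonnegative and summable. For strongly monotone mappings they obtained $\mathcal O(|\log\epsilon|)$ bounds, with a constant at least quadratic in the condition number. In their estimates, the allowances $\nu_k$ and $\theta_k$ appear only as a cost. This leaves open whether the freedom in (2) can produce a provably faster method, and how much of it is needed.

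We study these questions for $L$-Lipschitz, $\mu$-strongly monotone $C^1$ mappings whose Jacobians have numerical range in the sector $|\arg z|\le\phi<\pi/2$. The case $\phi=0$ is that of gradients. Write $\kappa=L/\mu$, and call
$$\sum_k\max\{f(x_{k+1})-f(x_k),0\}$$
the *total rise* of a run. Under (2), it is at most $\sum_k(\nu_k+\theta_k)$. Our results, with implied constants depending only on $\phi$, are the following.

1. **Acceleration** (Theorem 1). For each $H\in[1,\infty]$ there are stepsizes $0<t_k\le H/L$, depending only on $L,\mu,\phi,H$, that halve $\|F\|$ in
$$\mathcal O\big(\kappa/\min\{H,\kappa\}^{c\cos\phi}\big)$$
evaluations, where $c>0$ is absolute. The method belongs to the class in [7], and its total rise is at most $\kappa^2f(x_0)$. Theorem 2 gives an analogue for $\mu=0$.

2. **A lower bound** (Theorem 3). For $\phi>0$ and $H,B\in[1,\infty]$, there is a system on which every run of (1) with $|t_k|\le H/L$ and total rise at most $Bf(x_0)$ needs
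$$\Omega\big(\kappa/\min\{H,B,\kappa\}^{\cos\phi}\big)$$
iterations to halve $\|F\|$. The stepsizes may have either sign and may be chosen with complete knowledge of $F$. The dimension of the system depends on $\kappa$.

Hence the optimal exponent of $\kappa$ for residual methods is $1-\Theta(\cos\phi)$ for $0<\phi<\pi/2$. For fixed $B$, in contrast, the best possible complexity is $\Theta(\kappa)$. In particular, no choice of spectral coefficients makes N-DF-SANE faster than order $\kappa$ (Corollary 1), although another method satisfying (2) is polynomially faster.

Our value of $c$ is about $10^{-24}$ and has not been optimized. The upper bound identifies the order of the gain in the exponent; it is not a practical recommendation.

### 1.2 Related Literature

For linear systems, acceleration by the choice of stepsizes goes back to Young [18]; see [15] for nonsymmetric matrices. For gradients of convex functions, it was proved by Altschuler and Parrilo [1] and by Grimmer, Shu and Wang [8]. The silver stepsizes of [1] give the factor $\kappa^{0.786\ldots}$, which is optimal among predetermined schedules (see [9] and its references). For $\phi=0$ this is much better than our upper bound. The idea of inserting long steps recursively comes from these works. Their proofs use the values of a convex potential, which is unavailable when $\phi>0$.

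For general strongly monotone Lipschitz mappings, the factor $\kappa$ of the extragradient method is optimal. Azizian et al. [2] improve it under restrictions on the spectrum of the Jacobian, using momentum and with local guarantees. Lee, Ryu and Yun [12] obtain global acceleration with momentum and separate oracles for a gradient part and a monotone remainder. Shugart and Altschuler [17] use negative stepsizes for saddle-point problems, with different stepsizes for the two groups of variables, so their iteration is not of the form (1). Stepsize selection in spectral residual methods is studied in [13].

We know of no earlier global $o(\kappa)$ bound for (1) on nonlinear sectorial mappings with $\phi>0$, and of no earlier lower bound for the class (2) in terms of its allowances.

Several of our tools have classical origins. Lemmas 1 and 2 are quantitative relatives of the theory of angle-bounded operators [3,5] and of the regularizing effect of Brezis [4]. Lemma 3 is an elementary estimate of Kobayashi type [10]. The lower bound uses the Bernstein–Walsh argument [16] and the device of activating coordinates in succession [14].

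### 1.3 Contents

Section 2 establishes a smoothing property of the flow $\dot x=-F(x)$. Section 3 constructs and analyzes the accelerated method. Section 4 proves the lower bound, and Section 5 states what remains open.

### 1.4 Notations

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $\|\cdot\|$ for the associated vector and operator norms. The Jacobian of $F$ is $J$. For $p=(p^1,p^2)\in\mathbb R^2$, we set $p^\perp=(-p^2,p^1)$.

## 2 Sectorial Mappings and the Residual Flow

We work under the following assumptions, required for all $x,u,v\in\mathbb R^n$.

**A1** $F$ is continuously differentiable and $\|J(x)\|\le L$.

**A2** $\langle J(x)v,v\rangle\ge\mu\|v\|^2$, where $\mu\ge0$.

**A3** For a fixed $\phi\in[0,\pi/2)$,
$$|\langle J(x)u,v\rangle-\langle J(x)v,u\rangle|\le\tan\phi\,\big(\langle J(x)u,u\rangle+\langle J(x)v,v\rangle\big).$$

*Remark 1* Given A2, assumption A3 says that $w^*J(x)w$ lies in the sector $|\arg z|\le\phi$ for all $w\in\mathbb C^n$. It bounds the skew-symmetric part of $J$ relative to its symmetric part. For instance, in Galerkin discretizations of coercive convection–diffusion problems, $\phi$ is independent of the mesh while $\kappa$ is unbounded.

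Let $\Phi_s(x)$ be the value at time $s\ge0$ of the solution of $\dot u=-F(u)$, $u(0)=x$. Differentiating and using A2, we get
$$\|\Phi_s(x)-\Phi_s(y)\|\le\|x-y\|,\qquad \|F(\Phi_s(x))\|\le e^{-\mu s}\|F(x)\|. \tag{3}$$
Define
$$D(x,y)=\langle F(x)-F(y),x-y\rangle\ge0,\qquad W(x,y)=\tfrac12\langle F(x)+F(y),x-y\rangle.$$
The first lemma takes the place of a potential. It is the only point at which the upper bounds of Section 3 use A3.

**Lemma 1** *Suppose that A1–A3 hold, and let $K=25/\cos\phi$. For any $x_1,x_2,x_3$,*
$$|W(x_1,x_2)+W(x_2,x_3)+W(x_3,x_1)|\le Kd,$$
*where $d=D(x_1,x_2)+D(x_2,x_3)+D(x_3,x_1)$.*

*Proof* Let $p_1,p_2,p_3\in\mathbb R^2$ be unit vectors with sum zero, and let $\bar x$ be the mean of the $x_i$. Choose a linear map $P$ with $\bar x+Pp_i=x_i$, and set $V(p)=P^TF(\bar x+Pp)$. Then $V$ is monotone, and A3 gives
$$|\operatorname{curl}V|\le\tan\phi\,\operatorname{div}V. \tag{4}$$
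The quantities $D$ and $W$ for $F$ at the $x_i$ equal those for $V$ at the $p_i$.

Write the affine interpolant of $V$ at the $p_i$ as $v_0+\omega p^\perp+Sp$, with $S$ symmetric. The trapezoidal rule is exact for affine fields, so by Green's theorem the quantity to be bounded equals $\frac{3\sqrt3}{2}|\omega|$.

The quadratic form of $S$ on the three unit edge directions takes the values $D(x_i,x_j)/3\ge0$. Summing them gives $d=\frac92\operatorname{tr}S$. If the eigenvalues of $S$ are $\frac12\operatorname{tr}S\pm e$, with $e\ge0$, then one of these three values is at most $\frac12\operatorname{tr}S-\frac e2$. Hence $e\le\operatorname{tr}S$ and $\|S\|\le d/3$.

The field $U(p)=V(p)-v_0-\omega p^\perp$ is monotone and satisfies $\|U(p_i)\|\le d/3$. Given $p$ with $\|p\|=1/4$, choose $i$ such that $\langle U(p),p_i\rangle\ge\|U(p)\|/2$. Then
$$\tfrac14\|U(p)\|\le\langle U(p),p_i-p\rangle\le\langle U(p_i),p_i-p\rangle\le\tfrac5{12}d.$$
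Therefore the integrals of $\operatorname{curl}U$ and $\operatorname{div}U$ over the disc of radius $1/4$ are at most $5\pi d/6$ in absolute value. Since $\operatorname{curl}V=2\omega+\operatorname{curl}U$ and $\operatorname{div}V=\operatorname{div}U$, integrating (4) over this disc gives
$$\frac\pi8|\omega|\le(1+\tan\phi)\frac{5\pi d}6.$$
Thus $\frac{3\sqrt3}2|\omega|\le10\sqrt3(1+\tan\phi)d\le Kd$. □

We next show that the flow recovers from a displacement. It is essential that the coefficient of $\|F(y)\|$ below can be taken close to one.

**Lemma 2** *Suppose that A1–A3 hold, and let $M=16000/\cos\phi$. For all $x,y\in\mathbb R^n$, $s>0$ and $\xi\in(0,1]$,*
$$\|F(\Phi_s(x))\|\le(1+\xi)\|F(y)\|+\frac{M\|x-y\|}{\xi^2s}. \tag{5}$$

*Proof* Let $u(t)=\Phi_t(x)$ and $g(t)=\|F(u(t))\|$. By (3), $g$ is nonincreasing. For $I=[a,b]$, write $W_I=W(u(a),u(b))$ and $D_I=D(u(a),u(b))$. If $I'$ and $I''$ are the halves of $I$, Lemma 1 gives
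$$W_{I'}+W_{I''}\le W_I+K(D_I+D_{I'}+D_{I''}).$$
Fix $r>0$ and apply this inequality repeatedly, starting from $[t,t+r]$. The sum of $W_I$ over the intervals of the $j$-th generation tends to $\int_t^{t+r}g^2$ as $j\to\infty$. Hence
$$r\,g(t+r)^2\le\int_t^{t+r}g^2\le W_{[t,t+r]}+2K\sum_ID_{t+I}, \tag{6}$$
where $I$ runs over all dyadic subintervals of $[0,r]$.

Let $A=\|F(y)\|+2\|x-y\|/r$. Comparing $u$ with the flow from $y$ by means of (3), we get $\|u(t)-u(t+r)\|\le rA$. Thus
$$W_{[t,t+r]}\le rAg(t)\le\tfrac r2\big(A^2+g(t)^2\big).$$
For $I=[a,b]$ we have $D_{t+I}=-\frac12\frac{d}{dt}\|u(t+a)-u(t+b)\|^2$, and so
$$\int_s^{2s}D_{t+I}\,dt\le\tfrac12|I|^2g(s)^2.$$
Moreover, $\sum_I|I|^2=2r^2$ and $\int_s^{2s}g(t+r)^2dt\ge\int_s^{2s}g^2-rg(s)^2$. Integrating (6) over $t\in[s,2s]$ therefore yields
$$s\,g(2s)^2\le\int_s^{2s}g^2\le sA^2+(4K+2)r\,g(s)^2.$$
Take $r=\xi^2s/(80K)$. Since $4K+2\le5K$, we obtain $g(2s)\le A+\frac\xi4g(s)$. Replacing $s$ by $s/2$, this reads
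$$g(s)\le\|F(y)\|+\frac{320K\|x-y\|}{\xi^2s}+\frac\xi4g(s/2),\qquad\forall s>0.$$
Since $g$ is bounded, iteration gives
$$g(s)\le\frac{\|F(y)\|}{1-\xi/4}+\frac{320K\|x-y\|}{\xi^2s(1-\xi/2)},$$
which implies (5) because $M=640K$. □

The last lemma of this section compares (1) with the flow, without any upper bound on the stepsizes.

**Lemma 3** *Suppose that A1 and A2 hold. Let $x_0,\dots,x_N$ satisfy (1) with positive stepsizes whose sum is $T$. For every $y$,*
$$\|x_N-\Phi_T(y)\|^2\le\|x_0-y\|^2+\sum_{k<N}t_k^2\|F(x_k)\|\big(\|F(x_k)\|+\|F(y)\|\big).$$

*Proof* By (3), it suffices to treat one step. Let $X(s)=x_0-sF(x_0)$ and $u(s)=\Phi_s(y)$. Then
$$\frac{d}{ds}\|X-u\|^2=-2D(x_0,u)+2s\langle F(x_0)-F(u),F(x_0)\rangle\le2s\|F(x_0)\|\big(\|F(x_0)\|+\|F(y)\|\big).$$
Integrate over $[0,t_0]$. □

## 3 An Accelerated Residual Method

A *schedule* is a finite list of positive stepsizes, and its *duration* is their sum. Our basic schedule consists of one long step followed by smaller schedules of the same kind. Their durations first grow, while the large residual created by the long step decays. They then shrink, so that the final residual is close to that of the flow.

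With $M$ as in Lemma 2, fix
$$\delta=10^{-18},\quad h=10^{-4},\quad N_0=\lceil6M^2/\delta^2\rceil,\quad N_1=2N_0/h,\quad\alpha=\frac{\delta}{40M}. \tag{7}$$
Thus $\alpha=c\cos\phi$ for an absolute constant $c>10^{-24}$, and $N_1$ is at most an absolute constant times $\cos^{-2}\phi$.

Given $T\ge1/2$ and $H\in[1,\infty]$, define on $[0,T]$
$$\ell(s)=h\min\Big\{H,\ 1+\frac{\min\{s,T-s\}^2}{T}\Big\},\qquad G(s)=\frac{8(T+1)}{s+1}.$$
Let $p=\lceil\int_0^Tds/\ell(s)\rceil$. Choose nodes $0=s_0<\dots<s_p=T$ so that $\int ds/\ell(s)$ has the same value on every *cell* $[s_{i-1},s_i]$, and put $T_i=s_i-s_{i-1}$.

**Lemma 4** *This partition has the following properties.*

*(a) $h/2\le T_i\le T/2$, $\ T_i\le1.1h(1+s_{i-1})$, and $T_p\le1$.*

*(b) If $r\ge T_i$, every cell that meets $[s_i-r,s_i]$ has length at most $\min\{2r,\ 3T_i+r^2/T\}$.*

*(c) $\sum_iT_i^2G(s_{i-1})^2\le T^2/4$.*

*(d) $\sum_iT_i^{1-\alpha}\le e^{15\alpha}(T^{1-\alpha}+TH^{-\alpha})$.*

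*Proof* We have $\int_0^Tds/\ell\ge T/(h(1+T/4))>4000$, so the integral over each cell lies in $[0.99,1]$. Since $\ell$ is $h$-Lipschitz, the mean value theorem gives
$$0.9\,\ell(s)\le T_i\le1.1\,\ell(s),\qquad\forall s\in[s_{i-1},s_i]. \tag{8}$$
This implies (a). If $|s-s_i|\le r$, then $\ell(s)\le\ell(s_i)+hr$ and $\ell(s)\le2\ell(s_i)+2hr^2/T$. With (8), these inequalities give (b).

Next, $G(s)\le24T/(s+1)$ and $\ell(s)\le h(1+s^2/T)$. By (a) and (8),
$$\sum_iT_i^2G(s_{i-1})^2\le1.2\cdot576\,T^2\int_0^T\frac{\ell(s)}{(s+1)^2}ds\le1.2\cdot576\cdot2h\,T^2,$$
which proves (c). Finally,
$$\sum_iT_i^{1-\alpha}\le\int_0^T(0.9\,\ell(s))^{-\alpha}ds\le(0.9h)^{-\alpha}\Big(\frac{4^\alpha T^{1-\alpha}}{1-2\alpha}+TH^{-\alpha}\Big).$$
Since $4/(0.9h)<e^{11}$ and $(1-2\alpha)^{-1}\le e^{4\alpha}$, (d) follows. □

We define two families of schedules. The recursion terminates by Lemma 4(a).

- For $0<T\le1$, the *block* $\mathcal S(T)$ consists of $N_0$ steps of size $T/N_0$.
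- For $T>1$, the block $\mathcal S(T)$ consists of one step of size $\delta T/(2M)$ followed by $\mathcal R(T',\infty)$, where $T'=T-\delta T/(2M)$.
- For $T\ge1/2$, the schedule $\mathcal R(T,H)$ is the concatenation of $\mathcal S(T_1),\dots,\mathcal S(T_p)$.

Both $\mathcal S(T)$ and $\mathcal R(T,H)$ have duration $T$.

> **Algorithm 1.** (Residual Method with Recursive Long Steps)
>
> **Step 0.** Given $x_0$, constants $0<\mu\le L$, $\phi\in[0,\pi/2)$ and $H\in[1,\infty]$, let $(\tau_0,\dots,\tau_{N-1})=\mathcal R(L/\mu,H)$. Set $k:=0$.
>
> **Step 1.** Set $t_k=(M/L)\,\tau_{k\bmod N}$.
>
> **Step 2.** Set $x_{k+1}=x_k-t_kF(x_k)$, $k:=k+1$, and go to Step 1.

Algorithm 1 applies the stepsizes $\tau_j$ to the mapping $(M/L)F$. Accordingly, in Lemmas 5–7 we suppose that **A1–A3 hold with $L=M$**.

Call a schedule $(t_0,\dots,t_{N-1})$ of duration $T$ *stable* if there are weights $w_k\ge1$ such that, for every starting point $x_0$, the iterates (1) satisfy
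$$\|F(x_k)\|\le w_k\|F(x_0)\|\quad(k<N),\qquad\sum_{k<N}t_k^2w_k^2\le(\delta T/M)^2, \tag{9}$$
$$\|F(x_N)\|\le\|F(\Phi_{T/2}(x_0))\|+\tfrac14\|F(x_0)\|. \tag{10}$$

**Lemma 5** *If $T\le1$, then $\mathcal S(T)$ is stable, and (10) holds with $\delta$ in place of $1/4$.*

*Proof* Let $k\le N_0$, and suppose that $\|F(x_j)\|\le2\|F(x_0)\|$ for $j<k$. By Lemma 3 with $y=x_0$,
$$\|x_k-\Phi_{kT/N_0}(x_0)\|\le\sqrt{6/N_0}\,T\|F(x_0)\|\le(\delta/M)\|F(x_0)\|.$$
Since $L=M$, it follows that
$$\|F(x_k)\|\le\|F(\Phi_{kT/N_0}(x_0))\|+\delta\|F(x_0)\|\le2\|F(x_0)\|.$$
By induction, (9) holds with $w_k=2$. The case $k=N_0$ and (3) give the last assertion. □

The next lemma is the main step of the analysis.

**Lemma 6** *Suppose that the blocks $\mathcal S(T_i)$ of $\mathcal R(T,H)$ are stable. Run $\mathcal R(T,H)$ from $z_0$, and let $z_i$ be the iterate at the end of the $i$-th block. If $y\in\mathbb R^n$ and $a\ge0$ satisfy*
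$$\|F(y)\|\le a,\qquad\|z_0-y\|\le\delta Ta/M,$$
*then*
$$\|F(z_i)\|\le aG(s_i),\qquad i=0,\dots,p, \tag{11}$$
$$\|F(z_p)\|\le\|F(\Phi_{3T/4}(y))\|+a/4. \tag{12}$$

*Proof* We first record a consequence of Lemma 3 and (9). Let $j\le j'$ and $y'\in\mathbb R^n$, and suppose that $A_m\ge\max\{\|F(y')\|,\|F(z_{m-1})\|\}$ for $j<m\le j'$. Then
$$\|z_{j'}-\Phi_{s_{j'}-s_j}(y')\|^2\le\|z_j-y'\|^2+2(\delta/M)^2\sum_{m=j+1}^{j'}A_m^2T_m^2. \tag{13}$$

We prove (11) by induction. Assume that it holds for all indices smaller than $i$, and write $\bar G=aG(s_i)\ge8a$. Apply (13) from the initial node, with $y'=y$ and $A_m=aG(s_{m-1})$. By Lemma 4(c),
$$\|z_j-\Phi_{s_j}(y)\|\le2\delta Ta/M,\qquad j\le i. \tag{14}$$

*Case I: $s_i<1/2$.* By (3), (14) and $L=M$, we have $\|F(z_i)\|\le a+2\delta Ta\le\bar G$.

*Case II: $s_i\ge1/2$.* We compare the iterates with flows started at geometrically decreasing distances from $s_i$. By Lemma 4(a), $T_i\le s_i/12$. Put $r_q=4^qT_i$, and let $Q\ge0$ be the largest integer with $r_Q\le s_i/12$. Then $r_Q>s_i/48$.

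For $0\le q\le Q$, let $j_q$ be the largest index with $s_{j_q}\le s_i-r_q$. We have $j_0=i-1$ and, by Lemma 4(b),
$$r_q\le s_i-s_{j_q}\le3r_q.$$
In particular $s_{j_Q}\ge3s_i/4$, so the induction hypothesis gives $\|F(z_j)\|\le2\bar G$ for $j_Q\le j<i$. Define
$$b_0=T_i/2,\qquad b_q=s_{j_{q-1}}-s_{j_q}\quad(q\ge1),\qquad y_q=\Phi_{b_q}(z_{j_q}).$$
Then $b_q\ge r_q/4$ and $\|F(y_q)\|\le2\bar G$ for every $q$.

Let $q<Q$ and $\lambda_q=T_i/r_q+r_q/T\le2$. The cells between $s_{j_{q+1}}$ and $s_{j_q}$ lie in $[s_i-12r_q,s_i]$. By Lemma 4(b), the sum of their squared lengths is at most
$$12r_q(3T_i+144r_q^2/T)\le1728\,r_q^2\lambda_q.$$
Apply (13) to these cells, with $y'=z_{j_{q+1}}$ and $A_m=2\bar G$. This gives
$$\frac{M\|z_{j_q}-y_{q+1}\|}{b_q}\le4\sqrt{8\cdot1728}\;\delta\sqrt{\lambda_q}\,\bar G\le471\,\xi_q^3\bar G,\qquad\xi_q:=\delta^{1/3}\lambda_q^{1/6}\le1.$$
By Lemma 2, applied to the points $z_{j_q}$ and $y_{q+1}$ with $\xi=\xi_q$,
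$$\|F(y_q)\|\le\|F(y_{q+1})\|+473\,\xi_q\bar G. \tag{15}$$
Since $\lambda_q\le4^{-q}+4^{q-Q}$, we have
$$\sum_{q<Q}\xi_q\le\frac{2\delta^{1/3}}{1-4^{-1/6}}\le10\,\delta^{1/3}. \tag{16}$$

For $q=Q$, apply Lemma 2 to $z_{j_Q}$ and $\Phi_{s_{j_Q}}(y)$ with $\xi=\delta^{1/3}$. Using (3), (14), $b_Q\ge s_i/192$ and $T/s_i\le G(s_i)$, we get
$$\|F(y_Q)\|\le\|F(\Phi_{3s_i/4}(y))\|+385\,\delta^{1/3}\bar G. \tag{17}$$
As $\delta^{1/3}=10^{-6}$, inequalities (15)–(17) yield
$$\|F(y_0)\|\le\|F(\Phi_{3s_i/4}(y))\|+\bar G/100. \tag{18}$$
Now $y_0=\Phi_{T_i/2}(z_{i-1})$. By (10) for the $i$-th block,
$$\|F(z_i)\|\le\|F(y_0)\|+\tfrac14\|F(z_{i-1})\|\le\frac{\bar G}8+\frac{\bar G}{100}+\frac{\bar G}2\le\bar G.$$
This completes the induction.

For $i=p$, Case II applies and $\bar G=8a$. Since $T_p\le1$, Lemma 5 gives $\|F(z_p)\|\le\|F(y_0)\|+16\delta a$. Together with (18), this proves (12). □

**Lemma 7** *Every block $\mathcal S(T)$ is stable. If $T\ge h/2$, it has at most $N_1T^{1-\alpha}$ steps.*

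*Proof* For $T\le1$, use Lemma 5 and the definition of $N_1$. For $T>1$, we argue by induction on $\lceil\log_2T\rceil$. By Lemma 4(a), both assertions hold for the blocks of $\mathcal R(T',\infty)$. Note that $T'\ge3T/4$.

Let $z_0$ be the point reached by the long step from $x_0$, and let $a=\|F(x_0)\|$. Then $\|z_0-x_0\|\le\delta T'a/M$, so Lemma 6 applies with $y=x_0$. Since $3T'/4\ge T/2$, inequality (12) implies (10).

Give the long step weight 1, and multiply the weights of the $i$-th block by $G(s_{i-1})$. By (11), the first condition in (9) holds. By Lemma 4(c),
$$\sum_kt_k^2w_k^2\le(\delta/M)^2\big(T^2/4+T'^2/4\big),$$
which gives the second.

Finally, $T'=(1-20\alpha)T$. By Lemma 4(d), the number of steps is at most
$$1+N_1e^{15\alpha}(1-20\alpha)^{1-\alpha}T^{1-\alpha}\le1+(1-\alpha)N_1T^{1-\alpha}\le N_1T^{1-\alpha},$$
because $\alpha N_1\ge1$. □

We now return to an arbitrary Lipschitz constant.

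**Theorem 1** *Suppose that A1–A3 hold with $\mu>0$, and let $\kappa=L/\mu$. The stepsizes of Algorithm 1 satisfy $0<t_k\le H/L$, and their period $N$ satisfies*
$$N\le\frac{3N_1\,\kappa}{\min\{H,\kappa\}^{\alpha}},\qquad\alpha=c\cos\phi. \tag{19}$$
*For every $x_0$ and every integer $j\ge0$,*
$$\|F(x_{jN})\|\le2^{-j}\|F(x_0)\|.$$
*The total rise is at most $\kappa^2f(x_0)$.*

*Proof* The assertions are invariant under scaling of $F$, so assume that $L=M$ and $\mu=M/\kappa$. Lemmas 4(d) and 7 give (19). By (8) and (9), each step in the $i$-th block is at most $\delta T_i/M\le H/M$.

Apply Lemma 6 to one period, with $y=z_0=x_{jN}$ and $a=\|F(x_{jN})\|$. By (3) and (12),
$$\|F(x_{(j+1)N})\|\le\big(e^{-3M/4}+\tfrac14\big)a\le a/2.$$

By (9), (11) and Lemma 4(c), the sum of $L^2t_k^2f(x_k)$ over this period is at most $\kappa^2f(x_{jN})/4$. Hence
$$\sum_{k\ge0}L^2t_k^2f(x_k)\le\kappa^2f(x_0)/3. \tag{20}$$
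Monotonicity and $t_k>0$ give $\langle F(x_{k+1})-F(x_k),F(x_k)\rangle\le0$. Therefore
$$f(x_{k+1})-f(x_k)\le\tfrac12\|F(x_{k+1})-F(x_k)\|^2\le L^2t_k^2f(x_k), \tag{21}$$
and the bound on the total rise follows from (20). □

*Remark 2* Algorithm 1 is an instance of the general method in [7]. Take $\sigma_k=t_k$, $\nu_k=2L^2t_k^2f(x_k)$, any positive summable $\{\theta_k\}$, and $0<\rho\le L^2\min_kt_k^2$. By (21), the first trial point always satisfies (2). By (20), $\sum_k\nu_k\le\kappa^2f(x_0)$.

Strong monotonicity is not needed for acceleration.

**Theorem 2** *Suppose that A1–A3 hold with $\mu\ge0$, that $F(x^*)=0$, and that $\|x_0-x^*\|\le R$. Given $\epsilon>0$, let $T=\max\{1,LR/(4\delta\epsilon)\}$. Then (1), with the stepsizes of $\mathcal R(T,\infty)$ multiplied by $M/L$, ends at a point with $\|F(x_N)\|\le\epsilon$, and*
$$N\le2N_1T^{1-\alpha}=\mathcal O\big(1+(LR/\epsilon)^{1-c\cos\phi}\big).$$

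*Proof* Apply Lemmas 6 and 7 to $(M/L)F$, with $y=x^*$ and $a=MR/(\delta T)$. Then (12) gives $\|F(x_N)\|\le LR/(4\delta T)\le\epsilon$. The bound on $N$ follows from Lemmas 4(d) and 7. □

## 4 A Lower Bound for All Residual Methods

In this section $0<\phi<\pi/2$, and
$$\beta=\frac{\pi-2\phi}{2(\pi-\phi)},\qquad b=\frac{\cos\phi}4.$$
Note that $0<\beta<1/2$ and $\beta\le\frac2\pi(\frac\pi2-\phi)\le\cos\phi$.

The difficult system has three parts. A slow variable forces the stepsizes to have a large sum. A nonlinear part raises $f$ whenever that variable advances far in a single step. A linear part limits how much the remaining steps can contribute. We begin with the linear part.

**Lemma 8** *Let $16/b\le\tau\le1/\mu$. There are finitely many $z_j\in\mathbb C$ with*
$$\operatorname{Re}z_j\ge\mu,\qquad|z_j|\le b,\qquad|\arg z_j|\le\phi, \tag{22}$$
*and weights $\omega_j>0$ of sum one, with the following property. If $N\le1/\mu$, the numbers $t_k$ are real, and $P(z)=\prod_{k<N}(1-t_kz)$ satisfies $\sum_j\omega_j|P(z_j)|^2\le1$, then*
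$$\sum_{k<N}\min\{|t_k|,\tau\}\le\frac{52}{b\beta}N\tau^\beta. \tag{23}$$

*Proof* Let $E$ be the closure of $\{\mu+(b-\mu)\zeta/(1+\zeta):|\arg\zeta|\le\phi\}$. This is a lens with vertices $\mu$ and $b$, and all its points satisfy (22). The function
$$w(z)=\Big(\frac{\mu-z}{b-z}\Big)^{1-\beta}$$
maps the complement of $E$ in the Riemann sphere conformally onto the right half-plane, with $w(\infty)=1$. The Green function of this complement with pole at infinity is therefore $g=\log|(1+w)/(1-w)|$.

For $1/\tau\le r\le b/8$, we have $|w(ir)|\le(2r/b)^{1-\beta}\le1/2$. Thus
$$g(ir)\le3|w(ir)|\le6r^{1-\beta}/b.$$
The function $\log|P|-Ng$ is subharmonic and bounded above outside $E$. If $\omega^r$ denotes the harmonic measure on $\partial E$ seen from $ir$, it follows (see [16]) that
$$\log|P(ir)|\le\frac{6N}br^{1-\beta}+\int\log|P|\,d\omega^r. \tag{24}$$

Let $\omega$ be the probability measure proportional to $\int_{1/\tau}^{b/8}\omega^rr^{-2}dr$. By Carathéodory's theorem, some finitely supported probability measure on $E$ has the same moments $\int z^l\bar z^{l'}d\omega$ for all $l,l'\le1/\mu$. Let $z_j$ and $\omega_j$ be its atoms and weights. They do not depend on $P$.

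The hypothesis on $P$ now reads $\int|P|^2d\omega\le1$, so $\int\log|P|\,d\omega\le0$ by Jensen's inequality. Integrating (24) against $r^{-2}dr$ gives
$$\sum_{k<N}\int_{1/\tau}^{b/8}\frac{\log(1+t_k^2r^2)}{2r^2}\,dr\le\frac{6N\tau^\beta}{b\beta}.$$
Put $u_k=\min\{|t_k|,\tau\}$. If $u_k\ge16/b$, the range of integration contains $[1/u_k,2/u_k]$, and the $k$-th integral is at least $u_k(\log2)/4\ge u_k/6$. Hence
$$\sum_{k<N}u_k\le\frac{16N}b+\frac{36N\tau^\beta}{b\beta},$$
which implies (23). □

**Theorem 3** *For each $\phi\in(0,\pi/2)$ there is $c_\phi>0$ such that the following holds. Let $0<\mu\le L$, $\kappa=L/\mu$ and $H,B\in[1,\infty]$. There are a dimension $n$, a mapping $F$ that satisfies A1–A3 and has Lipschitz continuous Jacobian, and a point $x_0$ with $F(x_0)\ne0$, such that every sequence (1) with*
$$|t_k|\le\frac HL,\qquad\sum_{k<N}\max\{f(x_{k+1})-f(x_k),0\}\le Bf(x_0),\qquad\|F(x_N)\|\le\tfrac12\|F(x_0)\| \tag{25}$$
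*satisfies*
$$N\ge\frac{c_\phi\,\kappa}{\min\{H,B,\kappa\}^{\beta}}. \tag{26}$$

*Proof* By scaling, assume that $L=1$. We shall take $c_\phi\le b/16$. If $\kappa<16/b$, then (26) follows from $N\ge1$, and $F(x)=x$ will do. Let therefore $\kappa\ge16/b$. We may also assume that $N\le\kappa$, since otherwise (26) holds. Set
$$\Lambda=\frac{40000}{\sin^2\phi},\quad m=\Big\lfloor\frac\kappa{\Lambda B}\Big\rfloor,\quad\tau=\max\Big\{\frac{16}b,\ \min\{H,\Lambda B,\kappa\}\Big\},\quad\lambda=\sqrt\mu\,\sin\phi.$$

*Step 1: the system.* Let $\chi$ be a smooth function that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, with $0\le\chi'\le2$. Define $\Gamma:\mathbb R\to\mathbb R^m$ by
$$\Gamma_l(s)=\frac1{8m}\chi\big(4m(1-s)-l+1\big),\qquad l=1,\dots,m.$$
The intervals $I_l=[1-\frac l{4m},1-\frac{l-1}{4m}]$ partition $[3/4,1]$. The component $\Gamma_l$ vanishes to the right of $I_l$ and equals $1/(8m)$ to its left. Also, $\|\Gamma'\|\le1$.

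Take $z_j,\omega_j$ from Lemma 8, and identify $\mathbb C$ with $\mathbb R^2$. For $s\in\mathbb R$, $y\in\mathbb R^m$ and $v_j\in\mathbb C$, let
$$F\big(s,y,(v_j)\big)=\Big(2\mu s,\ \tfrac12y-\lambda\Gamma(s),\ (z_jv_j)\Big),\qquad x_0=\Big(1,\ 0,\ \big(2\mu\sqrt{\omega_j}/z_j\big)\Big).$$
If $m=0$, the variable $y$ is absent. We have $\|F(x_0)\|^2=8\mu^2$, and the Jacobian is Lipschitz continuous.

By (22), the blocks $v_j\mapsto z_jv_j$ satisfy A1–A3. The Jacobian of the $(s,y)$ block has norm at most $\frac12+\sqrt\mu\le1$. Its quadratic form at a complex vector $(w_1,w_2)$ equals $d+e$, where
$$d=2\mu|w_1|^2+\tfrac12\|w_2\|^2,\qquad|e|\le\lambda|w_1|\|w_2\|\le\tfrac12d\sin\phi.$$
This number has argument at most $\phi$ in absolute value, and real part at least $d/2\ge\mu(|w_1|^2+\|w_2\|^2)$. Hence $F$ satisfies A1–A3.

*Step 2: the slow variable.* Consider a sequence satisfying (25), and let $s_k$ be the first coordinate of $x_k$. Then $s_{k+1}=(1-2\mu t_k)s_k$ and $|s_N|\le1/\sqrt2<3/4$. Let $\bar s_k$ be the projection of $s_k$ onto $[3/4,1]$. We claim that
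$$|\bar s_{k+1}-\bar s_k|\le2\mu|t_k|. \tag{27}$$
This is clear if $|s_k|\le1$ or $2\mu|t_k|\ge1/4$. Otherwise, either $s_k<-1$ and both projections equal $3/4$, or $s_k>1$ and $s_{k+1}\ge1-2\mu|t_k|$. This proves the claim.

Let $q_k=\min_{j\le k}\bar s_j$ and $\Delta_k=q_k-q_{k+1}\ge0$. If $\Delta_k>0$, then $s_k>3/4$ and $s_{k+1}<s_k$, so $t_k>0$. Thus
$$\sum_{k<N}\Delta_k=\tfrac14,\qquad\Delta_k\le2\mu\max\{t_k,0\}. \tag{28}$$

*Step 3: the cost of long steps.* In Steps 3 and 4, suppose that $m\ge1$. Let $a_k$ be the $y$-component of $F(x_k)$, and put $A_k=\|a_k\|^2$ and $C_k=\|F(x_k)\|^2-A_k$. Let $\mathcal L$ be the set of $k<N$ with $t_k\notin[0,8]$.

For $t\in[0,8]$, we have $|1-2\mu t|\le1$ and, by (22), $|1-tz_j|\le1$. Hence $C_{k+1}\le C_k$ for $k\notin\mathcal L$, and so $\sum_{k\in\mathcal L}(C_{k+1}-C_k)\ge-C_0=-8\mu^2$. By (25),
$$\sum_{k\in\mathcal L}(A_{k+1}-A_k)\le8B\mu^2+8\mu^2\le16B\mu^2. \tag{29}$$
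On the other hand,
$$a_{k+1}=(1-t_k/2)a_k-\lambda\big(\Gamma(\bar s_{k+1})-\Gamma(\bar s_k)\big),$$
so (27) gives $|1-t_k/2|\,\|a_k\|\le\|a_{k+1}\|+2\lambda\mu|t_k|$. There are two cases.

- If $t_k<0$, then $\|a_k\|\le\max\{\|a_{k+1}\|,4\lambda\mu\}$, and so $A_{k+1}-A_k\ge-16\lambda^2\mu^2$.
- If $t_k>8$, then $\|a_k\|\le\frac13\|a_{k+1}\|+\frac{16}3\lambda\mu$, and so $A_{k+1}-A_k\ge\frac12A_{k+1}-57\lambda^2\mu^2$.

Since $N\lambda^2\le1\le B$, it follows from (29) that
$$\sum_{k<N:\ t_k>8}A_{k+1}\le146B\mu^2. \tag{30}$$

*Step 4: large advances.* Suppose that $\Delta_k\ge1/m$. By (28), $t_k\ge\kappa/(2m)>8$. The interval $[q_{k+1},q_k]$ contains at least $4m\Delta_k-2\ge2m\Delta_k$ of the intervals $I_l$.

For each such $l$, we have $\Gamma_l(s_j)=0$ for all $j\le k$. Hence the $l$-th coordinate of $y$ is still zero at $x_{k+1}$, whereas $\Gamma_l(s_{k+1})=1/(8m)$. Therefore
$$A_{k+1}\ge2m\Delta_k\frac{\lambda^2}{64m^2}=\frac{\lambda^2\Delta_k}{32m}.$$
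By (30) and the definition of $m$,
$$\sum_{k:\ \Delta_k\ge1/m}\Delta_k\le\frac{4672\,mB}{\kappa\sin^2\phi}<\frac18. \tag{31}$$

*Step 5: conclusion.* Every index satisfies $\Delta_k\le2\mu\min\{|t_k|,H,\kappa\}$. If $m\ge1$, the indices not counted in (31) also satisfy $\Delta_k<1/m\le2\mu\Lambda B$. If $m=0$, then $\Lambda B>\kappa$, and all indices satisfy $\Delta_k\le2\mu\Lambda B$. In both cases, the indices with $\Delta_k\le2\mu\min\{|t_k|,\tau\}$ contribute at least $1/8$ to the sum in (28). Thus
$$\sum_{k<N}\min\{|t_k|,\tau\}\ge\kappa/16. \tag{32}$$

With $P$ as in Lemma 8, the $v$-components of $F(x_N)$ have squared norm $4\mu^2\sum_j\omega_j|P(z_j)|^2$. By (25), this is at most $2\mu^2$, so Lemma 8 applies. Combining (23) and (32), we get
$$N\ge\frac{b\beta}{832}\cdot\frac{\kappa}{\tau^\beta}.$$
Since $\tau\le\max\{16/b,\Lambda\}\min\{H,B,\kappa\}$, inequality (26) follows. □

*Remark 3* For fixed $B$, the order $\kappa$ in (26) is attained by a monotone method. Write $F(x_{k+1})=(I-t_k\bar J)F(x_k)$, where $\bar J$ is the mean Jacobian on the step, and let $S$ be the symmetric part of $\bar J$. By A3, $\bar J=S^{1/2}(I+Z)S^{1/2}$ with $Z$ skew-symmetric and $\|Z\|\le\tan\phi$. Hence $\|\bar Jv\|^2\le L\cos^{-2}\phi\,\langle\bar Jv,v\rangle$. The constant stepsize $t_k=\cos^2\phi/L$ then gives $f(x_{k+1})\le(1-\cos^2\phi/\kappa)f(x_k)$.

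**Corollary 1** *Fix $\phi\in(0,\pi/2)$ and $\bar\eta\in(0,1)$. Consider N-DF-SANE with averaging parameters $\eta_k\le\bar\eta$ and with $\sum_k\theta_k\le f(x_0)$. Whatever the coefficients $\sigma_k$ and their safeguards, its worst-case number of iterations to halve $\|F\|$, over systems of all dimensions satisfying A1–A3 with $\mu>0$, is at least $c_\phi\sqrt{(1-\bar\eta)/2}\;\kappa$.*

*Proof* By [7, Lemma 4], N-DF-SANE satisfies (2) with
$$\sum_k\nu_k\le\frac{\bar\eta}{1-\bar\eta}\Big(f(x_0)+\sum_k\theta_k\Big).$$
Its total rise is therefore at most $2f(x_0)/(1-\bar\eta)$. Apply Theorem 3 with $B=2/(1-\bar\eta)$ and $H=\infty$, and use $\beta<1/2$. □

*Remark 4* For $r>0$, replacing $F$ by $rF(\cdot/r)$ and $x_0$ by $rx_0$ preserves A1–A3 and the conclusion of Theorem 3, and multiplies $f(x_0)$ by $r^2$. Taking $r$ large, Corollary 1 therefore covers any fixed summable sequence $\{\theta_k\}$. It also covers the usual choice $\theta_k=\|F(x_0)\|/(1+k)^2$.

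*Remark 5* Assumption A3 cannot be dropped from Theorem 1. Let $F(x)=zx$ on $\mathbb C$, with $\operatorname{Re}z=\mu$ and $|z|=L$. Then $|1-tz|^2\ge1-\kappa^{-2}$ for every real $t$. So every residual method needs $\Omega(\kappa^2)$ iterations to halve $\|F\|$, whatever its total rise.

## 5 Conclusion

For strongly monotone Lipschitz $C^1$ systems with Jacobians in a fixed sector of half-angle $\phi\in(0,\pi/2)$, nonmonotonicity changes the worst-case complexity of residual methods. If the total rise is bounded by a fixed multiple of $f(x_0)$, the best dimension-independent cost of halving the residual is $\Theta(\kappa)$. If a total rise of $\kappa^2f(x_0)$ is allowed, this cost lies between $\Omega(\kappa^{1-\cos\phi})$ and $\mathcal O(\kappa^{1-c\cos\phi})$. The upper bound is global and needs no potential, no momentum and no Lipschitz condition on the Jacobian.

Three questions remain open:

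- The gain in the exponent is determined only up to an absolute factor, and our constant is too small to be observed numerically.
- Theorem 3 shows that a polynomial speedup requires $B\ge\kappa^{\Omega(1)}$, but we have not proved a corresponding upper bound when $B$ is a small power of $\kappa$.
- The max-type test of DF-SANE does not by itself bound the total rise, so for that method Theorem 3 applies only with $B=\infty$.
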